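# Limits of Linear Constraint-based Formation Maneuver Control of High-order Multi-agent Systems with Many Random Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a formation can maneuver when the followers feed back only the residuals of displacement constraints. The team has $n=3q+1$ leaders and $n$ followers with $m$th order integrator dynamics in 3-D space. It must be able to take every affine blend of $q$ independent Gaussian nominal shapes. Each follower senses at most $h$ leaders and any number of followers, and receives at most $b$ scalar signals per axis. Let $\nu=n/((b+1)(b+h))$. With probability at least $1-4/n$, every linear time-invariant controller of this kind that treats the axes separately has closed-loop $H_\infty$ gain at least $n^{-1}\exp(c\nu^{1/6})$. This holds for all sensing graphs, weights and controller orders. A gain of $n^{C_m(1+\nu)}$ is attainable, so the sensing and communication needed for polynomial gain are determined up to logarithmic factors. In contrast, a linear controller with frequency-dependent weights, which is not constraint-based, attains polynomial gain with $h=1$ and no communication.

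## I. Introduction

Robot teams that carry loads or explore cluttered areas must translate, rotate, scale and change shape as they move. In leader-follower formation maneuver control, the leaders know the maneuver and the followers recover their part of it from relative measurements.

A standard approach uses linear constraints that hold throughout the maneuver. Each follower forms a weighted sum of relative positions that vanishes on every desired formation, and drives this residual to zero. Complex Laplacians [1], stress matrices and signed Laplacians [2]–[5] are used in this way. Fang and Xie [6] treat high-order integrators with displacement constraints and output feedback. They also introduce a shape parameter, through which the leaders select any shape compatible with the constraints.

The weights have both signs, so the follower block $\Omega_{ff}$ of the constraint matrix is generally not positive definite. Two kinds of remedy are in use: (i) keep the graph and tune the local gains [1], [2], using diagonal stabilization [7], [8]; (ii) multiply the constraints by $\Omega_{ff}^{-1}$ or $\Omega_{ff}^{\top}$ [6], which needs more sensing or communication. For stability alone the second remedy is unnecessary, because local dynamic controllers can stabilize any plant without decentralized fixed modes [9]. The question is whether they can also give acceptable performance.

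Existing limitation results do not answer this question. First, measures of approximate fixed modes [10] detect plants that are close to unstabilizable, and the formations below are well conditioned. Second, exponential string instability is proved for identical controllers, or under bounds on the local loops that do not depend on the team size [11], [12]. Third, the coherence laws of [13] are polynomial and assume spatial invariance. Fourth, the recent examples in [14] concern the bit size of stabilizing gains for specially constructed systems. To our knowledge, no superpolynomial performance bound over all controller orders and tunings was known for typical, polynomially conditioned formations.

The contributions are as follows.

(i) For formations with many Gaussian shapes and equally many leaders and followers, the closed-loop peak and the width of the crossover region obey a trade-off that worsens with the team size (Theorem 1).

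(ii) In that setting, every linear time-invariant constraint-based controller has gain at least $n^{-1}\exp(c\nu^{1/6})$ with high probability (Theorem 2). The graph, the weights and the filters may all be chosen after the shapes are known.

(iii) A gain of $n^{C_m(1+\nu)}$ is attainable (Theorem 3). Up to logarithmic factors, polynomial gain therefore needs $\sqrt n$ received signals when $h=1$, and $n$ sensed leaders when $b=0$.

(iv) Frequency-dependent weights give polynomial gain with $h=1$ and $b=0$ (Theorem 4). The obstruction thus lies in the constraint-based architecture itself.

The lower bounds assume that the axes are controlled separately, and they are informative only for large $q$. They do not cover nonlinear or time-varying laws.

Section II states the problem. Section III proves the lower bounds, and Section IV constructs the controllers. Section V compares the results with earlier work, Section VI gives an example, and Section VII concludes.

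## II. Preliminaries and Problem Statement

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The conjugate transpose of a matrix $X$ is $X^*$, and $\sigma_{\min}(X)$ is its least singular value. The all-one vector is $\mathbf 1$, and logarithms are natural. The symbols $c,C$ denote positive absolute constants, and $C_m$ denotes a constant that depends only on $m$. Their values may change from line to line.

### A. Leader-follower Formation

There are $q\ge1$ nominal shapes, and $r_i^a\in\mathbb R^3$ is the position of agent $i$ in shape $a$. The desired formation is
$$p_i^*(t)=d(t)+\sum_{a=1}^qA_a(t)r_i^a, \tag{1}$$
where $d(t)\in\mathbb R^3$ and $A_a(t)\in\mathbb R^{3\times3}$ are known only to the leaders. This includes translating, rotating and scaling any nominal shape, and passing from one shape to another.

Let $n=3q+1$. Each axis of (1) has $n$ free parameters, so $n$ leaders are needed for generic shapes. We take $n$ leaders and $n$ followers, and number each group from $1$ to $n$. Let
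$$R=\begin{bmatrix}R_l\\R_f\end{bmatrix}\in\mathbb R^{2n\times n}$$
have the row $(1,r_i^{1\top},\dots,r_i^{q\top})$ for each agent, with the leaders first. Along each axis, the desired formations make up the range of $R$.

**Assumption 1.** The coordinates of all nominal positions are independent standard Gaussian variables.

Then $R_l$ and $R_f$ are almost surely nonsingular. Put $\Omega=R_lR_f^{-1}$. The first column of $R$ gives $\Omega\mathbf 1=\mathbf 1$. From now on we work along one axis, with positions $p_l,p_f\in\mathbb R^n$. The desired positions satisfy $p_l^*=\Omega p_f^*$.

A *displacement constraint* [6] of a follower is a weighted sum of its relative positions that vanishes on every nominal shape. Equivalently, it is a row vector $[c_l\ \ c_f]$, supported on the follower and the agents it senses, with $c_lR_l+c_fR_f=0$. Hence $c_f=-c_l\Omega$, and its *residual* is
$$c_lp_l+c_fp_f=-c_l\,y,\qquad y:=\Omega p_f-p_l. \tag{2}$$

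Thus every residual available to a follower is a combination of the $y_j$ for which it senses leader $j$. Conversely, a follower that senses leader $j$ and all other followers can measure $y_j$. If follower $i$ uses $y_i$, the follower matrix of [6] is $[-I\ \ \Omega]$, so $\Omega_{ff}=\Omega$.

**Lemma 1.** Under Assumption 1, with probability at least $1-3/n$,
$$\|R\|^2\le2n^3,\quad\|R_f^{-1}\|^2\le n^7,\quad\|\Omega\|\le n^6,\quad\|\Omega_{[j]}^{-1}\|\le n^6\quad(1\le j\le n), \tag{3}$$
where $\Omega_{[j]}$ is the leading $j\times j$ submatrix of $\Omega$.

The proof is in the Appendix.

### B. Problem Statement

The followers obey $p_f^{(m)}=u_f$, where $m\ge1$.

**Definition 1.** Let $1\le h\le n$ and $0\le b\le n$ be integers. A *constraint-based controller with budget $(h,b)$* satisfies the following conditions.

(i) Each follower senses at most $h$ leaders and any set of followers.

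(ii) Each follower receives at most $b$ scalar signals from other followers.

(iii) The input of a follower, and each signal it sends, is a sum of real rational scalar filters applied to its residuals and received signals.

The filters may have any order, and may be unstable or improper. In particular, derivatives of the residuals may be used, and signals may be relayed. The whole design may depend on $R$.

Stack the transmitted signals in $z\in\mathbb R^{nb}$, padding with zeros. By (2),
$$\begin{bmatrix}z\\-u_f\end{bmatrix}=\begin{bmatrix}\Theta_{11}(s)&\Theta_{12}(s)\\\Theta_{21}(s)&\Theta_{22}(s)\end{bmatrix}\begin{bmatrix}z\\y\end{bmatrix},$$
where each row of $\Theta$ has at most $b+h$ nonzero entries. So $\Theta$ has at most $E$ nonzero entries, where
$$E=n(b+1)(b+h),\qquad\nu=\frac{n^2}{E}=\frac n{(b+1)(b+h)}. \tag{4}$$
We require the interconnection to be well posed, meaning $\det(I-\Theta_{11})\not\equiv0$. Then $u_f=-K(s)y$ with
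$$K=\Theta_{22}+\Theta_{21}(I-\Theta_{11})^{-1}\Theta_{12}. \tag{5}$$

Let $e=p_f-p_f^*$ be the tracking error of the followers, and let $w=(p_f^*)^{(m)}$ describe the maneuver. Let $v=p_l-p_l^*$ be the error in the leaders' positions, which may also model sensing error. Define
$$L=s^{-m}K,\qquad H=[H_1\ \ H_2]=(I+L\Omega)^{-1}[L\ \ I]. \tag{6}$$
Since $y=\Omega e-v$ and $s^me=u_f-w$,
$$\begin{bmatrix}e\\u_f\end{bmatrix}=\mathcal T\begin{bmatrix}v\\w\end{bmatrix},\qquad\mathcal T=\begin{bmatrix}H_1&-s^{-m}H_2\\s^mH_1&I-H_2\end{bmatrix}. \tag{7}$$

**Definition 2.** The *maneuver gain* $J$ of a linear controller is the supremum over $\operatorname{Re}s>0$ of the norm of the transfer matrix from $(v,w)$ to $(e,u_f)$. It is infinite if that matrix is undefined or unbounded there.

For an internally stable loop, $J$ is the usual $H_\infty$ norm. The problem is to find the least $J$ that a given budget allows.

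**Remark 1.** A follower's own position is $s^{-m}$ times its input, so feedback of its own motion state can be absorbed into its filters. The lower bounds use only (5)–(7), and therefore cover such feedback too.

## III. Limits of Constraint-based Controllers

The row space of $H(s)$ traces a holomorphic curve of subspaces, a viewpoint due to Martin and Hermann [15]. We show that $\log\det HH^*$ is almost constant along every admissible curve. Its Laplacian, however, bounds the squared speed of the curve, and the curve must travel far between low and high frequency.

The union bound below follows the idea used in [16] for overlaps of random quantum states with product states. The link between zero-free regions and deviations of a log-modulus is familiar from hole probabilities [17].

### A. A Uniform Determinant Estimate

For a given budget, let $\mathcal L$ be the set of matrices of the form (5), where $\Theta$ is a constant complex matrix with at most $E$ nonzero entries and $I-\Theta_{11}$ is nonsingular. This set does not depend on $R$. Scaling $\Theta_{21}$ and $\Theta_{22}$ shows that $L(s)\in\mathcal L$ for all but finitely many $s$. For $L\in\mathcal L$, define the rank-$n$ orthogonal projector
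$$\Pi_L=W^*(WW^*)^{-1}W,\qquad W=[L\ \ I].$$

**Lemma 2.** There is an absolute constant $C_0$ with the following property. For $0<\delta\le1/n$, the set $\{\Pi_L:L\in\mathcal L\}$ contains a $\delta$-net in the spectral norm with at most $\delta^{-C_0E}$ elements.

*Proof.* We use a weak form of the Milnor–Thom–Warren bound [18, Theorem 6.2.1]: any $N$ real polynomials of degree at most $D$ in $k\ge2$ variables have at most $(50DN)^k$ sign patterns, with zero counted as a sign.

The matrix $\Theta$ has at most $4n^4$ entries, so there are at most $(4n^4)^E$ supports of size $E$. Fix one, leaving $2E$ real variables. The entries of $\det(I-\Theta_{11})W$ are polynomials of degree at most $nb+1$. By Cramer's rule, the real and imaginary parts of the entries of $\Pi_L$ are ratios of polynomials of degree at most $4n^3$, with a positive common denominator.

These $8n^2$ numbers lie in $[-1,1]$. Compare each of them with every multiple of $\delta/(4n)$ in that interval. The outcomes are the signs of at most $72n^3/\delta$ polynomials of degree at most $4n^3$. Two projectors with the same outcomes differ by at most $\sqrt2\,\delta/(4n)$ in each entry, and hence by less than $\delta$ in norm.

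Choose one projector for each support and each outcome that occurs. Since $1/\delta\ge n\ge4$, their number is at most $\delta^{-C_0E}$. ∎

**Lemma 3.** Under Assumption 1, the following holds with probability at least $1-1/n$. For every budget, every integer $\ell\ge\log n$ and every $L\in\mathcal L$, if
$$\|R\|^2\le e^{\ell}\quad\text{and}\quad R^\top\Pi_LR\succeq e^{-\ell}I, \tag{8}$$
then
$$\big|\log\det(R^\top\Pi_LR)-\log n!\big|\le C\ell\sqrt E. \tag{9}$$

*Proof. Step 1: one projector.* Fix a rank-$n$ orthogonal projector $\Pi$ on $\mathbb C^{2n}$ with $\Pi\mathbf 1\ne0$. Let $\rho_1=\mathbf 1,\rho_2,\dots,\rho_n$ be the columns of $R$. For $k=n,\dots,1$, let $d_k$ be the squared distance from $\Pi\rho_{n-k+1}$ to the span of $\Pi\rho_1,\dots,\Pi\rho_{n-k}$. Then
$$\log\det(R^\top\Pi R)-\log n!=\sum_{k=1}^n\log(d_k/k). \tag{10}$$

Let $k<n$ and condition on the earlier columns. Let $P$ project onto the orthogonal complement of that span within the range of $\Pi$. Then $d_k=\rho^\top(\operatorname{Re}P)\rho$, where $\rho$ is a real standard Gaussian vector. By induction, almost surely $P$ has rank $k$ and $d_k>0$.

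The eigenvalues of $\operatorname{Re}P=(P+\bar P)/2$ lie in $[0,1]$ and sum to $k$. Their vector is therefore a convex combination of zero-one vectors with $k$ ones. By Jensen's inequality, the conditional mean of $f(d_k)$ is at most $\mathbb Ef(\chi_k^2)$ for every convex $f$ on $(0,\infty)$.

For an integer $a\ge1$ and $k\ge4a$, the chi-square moments satisfy
$$\mathbb E(\chi_k^2/k)^a=\prod_{i=0}^{a-1}\Big(1+\frac{2i}k\Big)\le e^{a^2/k},\qquad\mathbb E(\chi_k^2/k)^{-a}=\prod_{i=1}^a\Big(1-\frac{2i}k\Big)^{-1}\le e^{4a^2/k}.$$
Put $Y=\sum_{4a\le k<n}\log(d_k/k)$, with an empty sum equal to zero. Successive conditioning gives $\mathbb Ee^{\pm aY}\le e^{4a^2\log n}$. Since $\ell\ge\log n$, Markov's inequality yields
$$\mathbb P(|Y|>5a\ell)\le2e^{-a^2\ell}. \tag{11}$$

*Step 2: all net points.* Take the net of Lemma 2 with $\delta=e^{-4\ell}$, and set $a=\lceil\sqrt{(4C_0+1)E}\,\rceil$. By (11), the probability that some net point with $\Pi\mathbf 1\ne0$ has $|Y|>5a\ell$ is at most $2e^{-E\ell}\le2e^{-n\ell}$. Summing over $\ell$ and the $n(n+1)$ budgets gives at most
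$$\frac{2n(n+1)n^{-n}}{1-e^{-n}}\le\frac1n.$$
Assume that none of these events occurs.

*Step 3: all projectors.* Let $L$ satisfy (8), and let $\Pi$ be a net point within $\delta$ of $\Pi_L$. Then $\|R^\top(\Pi-\Pi_L)R\|\le e^{-3\ell}\le e^{-\ell}/(2n)$, so
$$\Big(1-\frac1{2n}\Big)R^\top\Pi_LR\preceq R^\top\Pi R\preceq\Big(1+\frac1{2n}\Big)R^\top\Pi_LR.$$
The two log-determinants thus differ by at most $1$. Also $R^\top\Pi R\succeq\frac12e^{-\ell}I$, and in particular $\Pi\mathbf 1\ne0$.

Each $d_k$ lies between the extreme eigenvalues of $R^\top\Pi R$, so $|\log(d_k/k)|\le3\ell$. At most $4a$ terms of (10) are missing from $Y$. The left side of (9) is therefore at most $5a\ell+12a\ell+1\le C\ell\sqrt E$. ∎

Call $R$ *typical* if the conclusions of Lemmas 1 and 3 hold. Under Assumption 1, this has probability at least $1-4/n$.

### B. Peak and Crossover Width

**Theorem 1.** Let $R$ be typical, and take any constraint-based controller with budget $(h,b)$. Suppose that $\|H(s)\|\le M$ for $\operatorname{Re}s>0$, where $M\ge1$. Suppose also that, for some $0<\omega_0<\omega_1$,
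$$\sigma_{\min}(L(s))\ge2\ \text{ on }|s|=\omega_0,\qquad\|L(s)\|\le\tfrac12\ \text{ on }|s|=\omega_1, \tag{12}$$
at all but finitely many points with $\operatorname{Re}s>0$. Then $\Lambda=\log(\omega_1/\omega_0)$ satisfies
$$\Lambda(1+\Lambda)\log(nM)\ge c\sqrt\nu. \tag{13}$$

*Proof.* The matrix $H$ is holomorphic for $\operatorname{Re}s>0$. By (6), $HR=R_f$, so $H$ has full row rank there. Define the smooth functions
$$G=HH^*,\qquad\Pi=H^*G^{-1}H,\qquad\psi=\log\det G.$$
Except at finitely many points, $\Pi(s)=\Pi_{L(s)}$. By (3),
$$R^\top\Pi R=R_f^\top G^{-1}R_f\succeq n^{-7}M^{-2}I.$$
Lemma 3 therefore applies with $\ell=\lceil7\log(nM)\rceil$. Put $\psi_0=2\log|\det R_f|-\log n!$. By (9) and continuity,
$$|\psi(s)-\psi_0|\le C\sqrt E\log(nM)\qquad(\operatorname{Re}s>0). \tag{14}$$

Write $s=e^{x+\mathrm i\theta}$ with $|\theta|<\pi/2$. All derivatives below refer to the variable $x+\mathrm i\theta$, and $\partial,\bar\partial$ are the Wirtinger derivatives. From $\partial G=H'H^*$ and $\bar\partial G=HH'^*$,
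$$\partial\Pi=H^*G^{-1}H'(I-\Pi),\qquad\bar\partial\partial\psi=\operatorname{tr}\big(G^{-1}H'(I-\Pi)H'^*\big)=\|\partial\Pi\|_F^2.$$
Since $\partial_x\Pi=\partial\Pi+(\partial\Pi)^*$ and $\Delta=4\bar\partial\partial$,
$$\Delta\psi\ge\|\partial_x\Pi\|_F^2. \tag{15}$$

The lower right block of $\Pi_L$ is $(I+LL^*)^{-1}$. By (12) and continuity, its trace is at most $n/5$ at $x_0=\log\omega_0$, and at least $4n/5$ at $x_1=\log\omega_1$. Hence
$$\|\Pi(x_1,\theta)-\Pi(x_0,\theta)\|_F\ge\tfrac35\sqrt n.$$
By (15) and the Cauchy–Schwarz inequality,
$$\int_{-1}^1\int_{x_0}^{x_1}\Delta\psi\,dx\,d\theta\ge\frac{18n}{25\Lambda}. \tag{16}$$

Choose a smooth $\chi\ge0$ that equals $1$ on this rectangle, is supported in $[x_0-1,x_1+1]\times[-\frac32,\frac32]$, and has $|\Delta\chi|\le C$. Since $\Delta\psi\ge0$, integration by parts and (14) give
$$\frac{18n}{25\Lambda}\le\iint\chi\,\Delta\psi=\iint(\psi-\psi_0)\,\Delta\chi\le C(1+\Lambda)\sqrt E\log(nM).$$
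As $n/\sqrt E=\sqrt\nu$, this proves (13). ∎

**Remark 2.** Theorem 1 does not use the integrator dynamics. It holds equally when follower $i$ has any rational transfer function $g_i(s)$ and $L=\operatorname{diag}(g_i)K$.

### C. Lower Bound on the Maneuver Gain

**Theorem 2.** Suppose Assumption 1 holds. With probability at least $1-4/n$, for all $m\ge1$ and all budgets $(h,b)$, every constraint-based controller in the sense of Definition 1 satisfies
$$J\ge\frac1n\exp\big(c\,\nu^{1/6}\big). \tag{17}$$

*Proof.* Let $R$ be typical and $J$ finite. By (7), for $\operatorname{Re}s>0$,
$$\|H_1\|\le J\min(1,|s|^{-m}),\qquad\|H_2\|\le J|s|^m,\qquad\|I-H_2\|\le J.$$
Letting $s\to0$ gives $J\ge1$, and then $\|H\|\le3J$. By (6), $H_1\Omega+H_2=I$ and $H_2L=H_1$. Set $\omega_1=4n^6J$ and $\omega_0=1/\omega_1$.

On $|s|=\omega_1$, we have $\|H_1\|\le1/(4n^6)$ and $\|I-H_2\|=\|H_1\Omega\|\le1/4$. Hence $\|L\|=\|H_2^{-1}H_1\|\le1/3$.

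On $|s|=\omega_0$, we have $\|H_2\|\le1/(4n^6)$ and $\|H_1^{-1}\|=\|\Omega(I-H_2)^{-1}\|\le4n^6/3$. Hence $\|L^{-1}\|=\|H_1^{-1}H_2\|\le1/3$ away from the poles of $L$.

Theorem 1 now applies with $M=3J$ and $\Lambda=2\log(4n^6J)$. It gives $\log^3(nJ)\ge c\sqrt\nu$, which is (17). ∎

## IV. Controllers of the Followers

Both designs use one scalar controller. A scalar plant can be stabilized by a stable controller if and only if an even number of its real poles lies between each pair of its zeros in $[0,\infty]$ [19]. The plant $s^{-m}$ has no finite zero. So there is a stable proper real rational $\phi$, depending only on $m$, with
$$|\phi(s)|\le C_m,\qquad|s^m+\phi(s)|\ge(1+|s|^m)/C_m\qquad(\operatorname{Re}s\ge0). \tag{18}$$
On this half-plane, $\tau=\phi/(s^m+\phi)$ satisfies
$$|\tau|\le C_m\min(1,|s|^{-m}),\qquad|1-\tau|\le C_m\min(1,|s|^m). \tag{19}$$

All filters below are stable and proper. If such a controller gives $u_f=-F(s)p_f$ when $p_l=0$, the loop is internally stable exactly when $s^mI+F(s)$ is nonsingular for $\operatorname{Re}s\ge0$.

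### A. Constraint-based Controllers

The first design closes groups of loops on separated time scales, following the idea of [7], [8]. Within a group it uses the standard two-dimensional partition of a matrix-vector product.

**Theorem 3.** Suppose (3) holds. For every $m$ and every budget $(h,b)$, there are a sensing graph and an internally stabilizing constraint-based controller with
$$J\le n^{C_m(1+\nu)}.$$

*Proof. Step 1: groups.* Let follower $i$ sense leader $i$ and all other followers, so that it knows $y_i$. Put
$$\alpha=h-1+\lfloor b/2\rfloor,\qquad\beta=1+\lfloor b/2\rfloor,\qquad g=\max(1,\alpha\beta).$$
Then $g\ge(b+1)(b+h)/8$. Split the followers into $N=\lceil n/g\rceil\le8\nu+1$ consecutive groups of size at most $g$.

Within the budget, each follower can obtain any prescribed linear combination of the residuals of its group. In a group of size at most $\beta$, it simply receives the other residuals.

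In a larger group, form as many disjoint teams of $\beta$ members as possible. Within each team, divide the residuals of the whole group among the members, at most $\alpha$ to each. A member obtains up to $h-1$ of them by sensing and up to $\lfloor b/2\rfloor$ by communication. It then sends each teammate its share of that teammate's sum. So each member receives at most $\lfloor b/2\rfloor+\beta-1\le b$ signals. Followers are left over only if $\beta\ge2$, and each of them receives $\beta\le b$ partial sums from the first team.

*Step 2: the controller.* Partition $\Omega$ by groups. Let $S_j$ be the Schur complement of the first $j-1$ groups in the leading submatrix of the first $j$ groups. By (3), $\|S_j^{-1}\|\le n^6$ and $\|S_j\|\le n^6+n^{18}$.

Put $S=\operatorname{diag}(S_j)$ and $\widetilde\Omega=S^{-1}\Omega$. The corresponding Schur complements of $\widetilde\Omega$ are identity matrices. Both $\widetilde\Omega$ and the inverses of its leading block submatrices have norm at most $n^C$.

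For $0<\epsilon<1$, let $\eta_j=\epsilon^{2(j-1)}$ and $\phi_j(s)=\eta_j^m\phi(s/\eta_j)$. By Step 1, the controller
$$K=\operatorname{diag}(\phi_jI)\,S^{-1}$$
respects the budget. With $\tau_j(s)=\tau(s/\eta_j)$ and $T=\operatorname{diag}(\tau_jI)$,
$$s^mI+K\Omega=\operatorname{diag}\big((s^m+\phi_j)I\big)\,X,\qquad X=I-T+T\widetilde\Omega.$$

*Step 3: stability and gain.* Fix $s$ with $\operatorname{Re}s\ge0$. There is a $j$ such that $|s|\le\epsilon\eta_i$ for $i<j$ and $|s|\ge\eta_i/\epsilon$ for $i>j$. Replace $\tau_i$ by $1$ for $i<j$, and by $0$ for $i>j$. By (19), this changes $X$ by at most $\epsilon n^{C_m}$ in norm. The resulting matrix is
$$X_0=\begin{bmatrix}\widetilde\Omega_{<j,<j}&\widetilde\Omega_{<j,j}&\widetilde\Omega_{<j,>j}\\\tau_j\widetilde\Omega_{j,<j}&(1-\tau_j)I+\tau_j\widetilde\Omega_{j,j}&\tau_j\widetilde\Omega_{j,>j}\\0&0&I\end{bmatrix}.$$
Eliminating the first block turns the middle diagonal block into $(1-\tau_j)I+\tau_jI=I$. Block inversion gives $\|X_0^{-1}\|\le n^{C_m}$, independently of $\epsilon$.

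Choose $\epsilon=n^{-C_m}$ with a large enough constant. Then $\|X^{-1}\|\le n^{C_m}$ throughout $\operatorname{Re}s\ge0$, so the loop is internally stable. Moreover,
$$H_1=X^{-1}TS^{-1},\qquad H_2=X^{-1}(I-T).$$
By (19), $T$ and $s^mT$ are bounded by $C_m$, and $s^{-m}(I-T)$ is bounded by $C_m\eta_N^{-m}$. Equation (7) gives $J\le n^{C_mN}$. ∎

**Remark 3.** Let $R$ be typical. By Theorem 2, a gain $J\le n^A$ requires
$$(b+1)(b+h)\ge\frac{c\,n}{(1+A)^6\log^6n}.$$
By Theorem 3, $(b+1)(b+h)\ge n$ suffices for polynomial gain.

### B. Controllers with Frequency-dependent Weights

The second design uses weights that form a displacement constraint at zero frequency, but need not do so at other frequencies. Follower $i$ applies
$$u_{f,i}=\sum_{j=1}^nF_{ij}(s)\,(p_{l,i}-p_{f,j}). \tag{20}$$
This needs only its relative positions to leader $i$ and to the other followers. The construction uses a product of near-identity factors, a classical device in strong stabilization [20].

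**Theorem 4.** Suppose (3) holds. For every $m$, there is a stable proper $F$ such that the communication-free law (20) is internally stabilizing and has $J\le n^{C_m}$.

*Proof.* Choose a diagonal sign matrix $\Sigma$ with $\det(\Sigma\Omega)>0$. By polar decomposition, $\Sigma\Omega=e^{Z_1}e^{Z_2}$ with real matrices satisfying $\|Z_1\|\le\pi$ and $\|Z_2\|\le6\log n$.

Let $\gamma=\sup_{\operatorname{Re}s\ge0}|\tau(s)|\ge1$. Splitting each exponential into equal factors gives
$$\Sigma\Omega=M_1\cdots M_N,\qquad\|M_j-I\|\le\frac1{2\gamma},\qquad N\le C_m\log n.$$
Define the matrix polynomials
$$U(\zeta)=\prod_{j=1}^N\big(I+\zeta(M_j-I)\big),\qquad V(\zeta)=I+\frac{U(\zeta)-I}\zeta.$$
Since $V(1)=\Sigma\Omega$ and $\Omega\mathbf 1=\mathbf 1$, the matrix
$$V_1(\zeta)=\frac{\operatorname{diag}(V(\zeta)\mathbf 1)\,\Omega-V(\zeta)}{1-\zeta}$$
is also a polynomial.

We have $\|U\|\le2^N$ for $|\zeta|\le2\gamma$, and $\|U^{-1}\|\le2^N$ for $|\zeta|\le\gamma$. The maximum principle on $|\zeta|\le2\gamma$ then bounds $V$ and $V_1$ by $n^{C_m}$.

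Set $F=\phi V(\tau)$. It is stable and proper, and
$$s^mI+F=(s^m+\phi)\,U(\tau). \tag{21}$$
This matrix is nonsingular for $\operatorname{Re}s\ge0$, so the loop is internally stable.

Substitute $p_l=\Omega p_f^*+v$ and $p_f=p_f^*+e$ into (20). Using $\phi(1-\tau)=s^m\tau$, we obtain
$$(s^mI+F)\,e=\operatorname{diag}(F\mathbf 1)\,v+\big(\tau V_1(\tau)-I\big)w.$$
Both coefficients on the right are bounded by $n^{C_m}$. By (18) and (21), so is $(1+|s|^m)\|(s^mI+F)^{-1}\|$. Since $u_f=s^me+w$, the gain bound follows. ∎

## V. Comparison with Existing Formation Maneuver Control

(i) *The change of graph.* In the present setting, the two follower matrices proposed in [6] are $[-\Omega^{-1}\ \ I]$ and $[-\Omega^\top\ \ \Omega^\top\Omega]$. Their residuals can be obtained with budget $(n,0)$ or $(1,n-1)$. Theorem 2 shows that no linear constraint-based law can keep polynomial gain without a large increase in sensing or communication. Theorem 3 shows that order $\sqrt n$ signals already suffice. The laws in [6] also contain a signum term, so Theorem 2 does not bound their performance.

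(ii) *The class of controllers.* Diagonal stabilization [7], [8] proceeds through successively smaller gains, and one might attribute the resulting slowness to that construction. Theorem 2 shows that a superpolynomial loss remains when the gains are replaced by arbitrary, jointly optimized filters.

(iii) *The source of the obstruction.* With budget $(1,0)$, the problem is decentralized control of the plant $s^{-m}\Omega$. Its only mode is at zero, and that mode is not fixed when $\Omega$ is nonsingular. By (3), this stays true under every perturbation of $\Omega$ of norm less than $n^{-6}$. Yet the best decentralized gain is stretched exponential, while the centralized gain is polynomial.

(iv) *The role of distance.* String instability [11], [12] builds up along long paths. Theorem 2 applies even when every follower senses a leader and all the other followers.

## VI. Example

A small deterministic example illustrates the design of Theorem 4. Let $q=1$, $n=4$ and $m=1$. Place the leaders at $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. Place follower $i$ at the vertex of the cube opposite leader $i$. Then
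$$\Omega=\tfrac12\mathbf 1\mathbf 1^\top-I.$$
This matrix is orthogonal, but all its $2\times2$ principal minors vanish. For every diagonal $D$, the coefficient of $s^2$ in $\det(sI+D\Omega)$ is therefore zero. No static local gains on the residuals stabilize the formation.

Take $\Sigma=\operatorname{diag}(1,-1,-1,-1)$. Then $Q=\Sigma\Omega$ rotates one plane by $120^\circ$ and fixes its orthogonal complement. The matrix $Q_1=(2I+2Q-Q^2)/3$ is the corresponding rotation by $60^\circ$. Using $\phi=1$ and the two factors $M_1=M_2=Q_1$ gives
$$F(s)=\frac{(2Q_1-I)s+Q}{s+1}.$$
These factors are farther from $I$ than in the proof, so we check stability directly. Each follower needs one filter state, and the closed-loop characteristic polynomial is
$$\det(sI+Q_1)^2=(s+1)^4(s^2+s+1)^2.$$
Thus (20) stabilizes the formation without communication.

## VII. Conclusion

For formations with many Gaussian shapes and equally many leaders and followers, the best gain of linear, axis-wise, constraint-based control lies between $n^{-1}\exp(c\nu^{1/6})$ and $n^{C_m(1+\nu)}$ with high probability. This fixes the sensing and communication needed for polynomial gain up to logarithmic factors. Frequency-dependent weights remove the obstruction without any communication. The exact exponent of $\nu$ remains open, as does the existence of a similar bound for large teams with a fixed number of shapes.

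## Appendix

*Proof of Lemma 1.* Since $\mathbb E\|R\|_F^2=2n^2$, we have $\|R\|^2\le2n^3$ with probability at least $1-1/n$.

For $0\le j\le n$, let $R^{[j]}$ consist of the rows of leaders $1,\dots,j$ and followers $j+1,\dots,n$. Consider the distance from one column of $R^{[j]}$ to the span of the others. For a Gaussian column, it is the absolute value of a standard Gaussian variable. For the column $\mathbf 1$, it is distributed as $|\sqrt n\,\xi_1|$, where $\xi$ is uniform on the unit sphere of $\mathbb R^n$. Both underlying variables have density at most $1/\sqrt{2\pi}$.

Hence all $n(n+1)$ distances are at least $n^{-3}$, except with probability at most $2/n$. The rows of $(R^{[j]})^{-1}$ have norms equal to the reciprocals of these distances. So $\|(R^{[j]})^{-1}\|^2\le n^7$ for every $j$.

The case $j=0$ bounds $R_f^{-1}$, and gives $\|\Omega\|\le\sqrt2\,n^5\le n^6$. Finally,
$$R^{[j]}R_f^{-1}=\begin{bmatrix}\Omega_{[j]}&*\\0&I\end{bmatrix},$$
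so $\|\Omega_{[j]}^{-1}\|\le\|R_f\|\,\|(R^{[j]})^{-1}\|\le n^6$. ∎
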